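\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\lexe}{\stackrel{\cdot}{\le}}
\newcommand{\gexe}{\stackrel{\cdot}{\ge}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Eckm}{\mathcal{E}_{CKM}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{An Entropy Barrier at the Expurgated Exponent for Channels\\ with Positive Definite Bhattacharyya Kernels}
\author{Claude}
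\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how rare the codes that beat the expurgated bound are. Take a discrete memoryless channel whose Bhattacharyya distances $d_B(x,x')$, $x\ne x'$, are positive and finite, and draw $M=e^{nR}$ random codewords of a fixed composition, at a positive rate below the critical rate. Every exponent smaller than the Csisz\'ar--K\"orner--Marton (CKM) expurgated exponent is attained with probability at least $e^{-O(M)}$. We prove that every larger exponent, however close, is attained with probability at most $e^{-nM(\Delta_0-o(1))}$, for an explicit $\Delta_0>0$ that does not depend on the excess. This holds in the interior of the straight--line part of the bound. It holds on the curved part, at slope $-\rho$, if the matrix $\{e^{-d_B(x,x')/\rho}\}$ is positive definite, as it always is for binary inputs. In these cases, selecting the best $M$ out of $Me^{n\Delta}$ random words yields exactly the CKM exponent for all $0<\Delta<\Delta_0$. If the matrix has a negative eigenvalue, there is no such barrier. This decides the question at all but finitely many rates below the critical rate. We also obtain a barrier on the curved part of the expurgated exponent of the Gaussian channel.
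\end{abstract}

\section{Introduction}

Gallager's expurgated bound \cite{Gallager65} is obtained by drawing about twice as many codewords as needed and keeping the better half. Its fixed composition version is due to Csisz\'ar, K\"orner and Marton (CKM) \cite{CKM77}, \cite{CK81}. Few converses are available. With the best input distribution, the bound is tight at zero rate when the zero--error capacity vanishes \cite{SGB67}. Its straight--line part is tight near the critical rate for certain binary symmetric and Gaussian channels \cite{BM05}. On the curved part, tightness is a long--standing problem for the binary symmetric channel, and over large alphabets algebraic--geometry codes can do better \cite{KTV92}.

Merhav \cite{Merhav13} (see also \cite{SPMMG14}) viewed the expurgated exponent through the random energy model, in which the codebook is frozen and the incorrect codewords are the microstates. In this paper the microstates are entire codebooks, and the question is the following: {\it how much entropy must a codebook give up in order to exceed the expurgated exponent by a very small amount?} The question has an operational side. Suppose that we draw $Me^{n\Delta}$ words instead of $2M$, and search exhaustively for the best $M$ among them. One might expect a small depth $\Delta$ to buy a small improvement in the exponent.

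We show that for a large class of channels it buys none. The entropy cost, per codeword and per channel use, is zero below the CKM exponent and at least a fixed $\Delta_0>0$ everywhere above it. Hence expurgation to any depth $\Delta<\Delta_0$ gives exactly the CKM exponent. Our setting is a finite channel with positive and finite Bhattacharyya distances, at rates below the critical rate. Inside the straight--line part nothing more is needed. On the curved part, the barrier exists if the matrix $\{e^{-d_B(x,x')/\rho}\}$ is positive definite, and it does not exist if this matrix has a negative eigenvalue. The singular semidefinite case, which occurs at no more than finitely many rates, is left open, and so is the exact height of the barrier. Our results bound the number of codes that beat the expurgated exponent; they do not assert that there are none.

The closest earlier work is that of Tamir, Merhav, Weinberger and Guill\'en i F\`abregas \cite{TMWG20} (see also \cite{TCFG22}), who showed that the upper tail of the error exponent of a random code decays double--exponentially. Their bounds concern $\frac1n\ln\ln(1/\Pr)$ and saturate at $R$, so they do not distinguish $e^{-M}$ from $e^{-nM\Delta_0}$. Our question turns on this distinction. Cocco, Guill\'en i F\`abregas and Font--Segura \cite{CGF23} varied the depth in the other direction, and showed that discarding an arbitrarily small fraction of the codewords already attains the expurgated exponent.

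The main new tool is a bound on the least eigenvalue of the graph that a positive definite joint type defines on a type class (Theorem 2). For such types, it gives a counting theorem of the Frankl--R\"odl kind \cite{FR87}, \cite{KL17} with no loss in the count. The proof combines a matrix version of Dobrushin's induction for polymer models \cite{Dobrushin96} with the trace method of Braverman, Khot, Lifshitz and Minzer \cite{BKLM21}. To pass from eigenvalues to numbers of codes, we use a weighted form of the Kleitman--Winston algorithm \cite{KW82}, in the spirit of Alon and R\"odl \cite{AR05}.

Section 2 sets up the notation and recalls the CKM exponent. Section 3 makes some elementary observations and states the main theorem, which is proved in Section 4. Section 5 treats the Gaussian channel. Section 6 shows that when the barrier is present and better codes exist, the Gibbs ensemble of codebooks has a first order phase transition.

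\section{Background}

Let $W(y|x)$ be a discrete memoryless channel with finite alphabets $\calX$ and $\calY$, $|\calX|\ge2$, and let $Q$ be a strictly positive distribution on $\calX$. Except in Section 5, we assume that the Bhattacharyya distance
$$d_B(x,x')=-\ln\sum_y\sqrt{W(y|x)W(y|x')}$$
satisfies
\begin{equation}
\label{standing}
0<d_B(x,x')<\infty\quad\mbox{for all }x\ne x'.
\end{equation}
It is extended additively to words. Fix types $Q_n\to Q$, let $\calT_n$ be the type class of $Q_n$, and let $\mu$ be the uniform distribution on $\calT_n$. A code is a list $\calC_n=(\bx_1,\ldots,\bx_M)$ of $M=\lceil e^{nR}\rceil$ words of $\calT_n$. We write $P_{e|m}$ for the probability, given message $m$, that another message is at least as likely as $m$, and $P_e(\calC_n)$ for the average over $m$. Counting ties as errors increases the average error probability of maximum likelihood decoding by a factor of at most 2. The symbols $\doteq$, $\lexe$ and $\gexe$ denote relations up to factors $e^{o(n)}$, and $h$ is the binary entropy function. We use the standard estimates of the method of types \cite{CK81} freely.

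Let $\calP(Q)$ be the set of distributions on $\calX^2$ with both marginals equal to $Q$. For $P\in\calP(Q)$, let $I(P)$ be the mutual information and $d(P)$ the mean of $d_B$. The CKM exponent is
\begin{equation}
\label{ckm}
\Eckm(R,Q)=\min_{P\in\calP(Q):~I(P)\le R}[d(P)+I(P)]-R.
\end{equation}
The Chernoff--distance exponent of \cite[Theorem 1]{Merhav13} does not exceed (\ref{ckm}), by the dual formula in \cite[Theorem 3]{SPMMG14}, so we take (\ref{ckm}) as the baseline.

For $\rho\ge1$, define
$$G_\rho(Q)=\min_{P\in\calP(Q)}[d(P)+\rho I(P)],\qquad K_\rho(x,x')=e^{-d_B(x,x')/\rho}.$$
By strict convexity the minimizer $P_\rho$ is unique, hence symmetric and continuous in $\rho$. Its entries are positive, since entropy has infinite slope at the boundary. The Lagrange conditions give
\begin{equation}
\label{scaling}
P_\rho(x,x')=u_\rho(x)K_\rho(x,x')u_\rho(x'),\qquad G_\rho(Q)=2\rho\sum_xQ(x)\ln\frac{u_\rho(x)}{Q(x)},
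\end{equation}
for a positive vector $u_\rho$. In particular, the matrices $P_\rho$ and $K_\rho$ are congruent. Different values of $\rho$ have different minimizers, because $P_\rho(x,x')^2/[P_\rho(x,x)P_\rho(x',x')]=K_\rho(x,x')^2$. Comparing the objectives at two values of $\rho$ then shows that $I(P_\rho)$ is strictly decreasing. It tends to zero, since $\rho I(P_\rho)\le d(Q\times Q)$.

Put $R_1=I(P_1)$. For $0<R\le R_1$, let $\rho(R)$ solve $I(P_\rho)=R$, and for $R>R_1$ let $\rho(R)=1$. With $\rho=\rho(R)$,
\begin{equation}
\label{dual}
\Eckm(R,Q)=G_\rho(Q)-\rho R.
\end{equation}
Indeed, $I(P)-R\ge\rho[I(P)-R]$ when $I(P)\le R$, with equality at $P_\rho$. On the {\it curved part}, $R\le R_1$, the exponent equals $d(P_\rho)$.

To describe the {\it straight--line part}, let
\begin{equation}
\label{pstar}
P^*(x,y)=u_1(x)\sqrt{W(y|x)}\,g(y),\qquad g(y)=\sum_xu_1(x)\sqrt{W(y|x)}.
\end{equation}
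The marginals of $P^*$ are $Q$ and $g^2$. Let $R_c$ be its mutual information and let $E_c=D(P^*\|Q\times W)$. Substituting (\ref{pstar}) and using (\ref{scaling}) gives $E_c+R_c=G_1(Q)$, so that
\begin{equation}
\label{line}
\Eckm(R,Q)=E_c+R_c-R,\qquad R\ge R_1.
\end{equation}
The number $R_c$ is the critical rate for composition $Q$. Above it, the random coding exponent meets the sphere--packing bound \cite{CK81}, and no code of composition $Q$ does better.

\section{Preliminary Observations and the Main Result}

Draw the codewords independently from $\mu$, and define the {\it entropy cost} of the exponent $E$ by
\begin{equation}
L(R,E)=\liminf_{n\to\infty}\left[-\frac1{nM}\ln\Pr\{P_e(\calC_n)\le e^{-nE}\}\right]\in[0,\infty].
\end{equation}
A {\it pool of depth} $\Delta\ge0$ consists of $N=2M\lceil e^{n\Delta}\rceil$ independent words drawn from $\mu$. Let $\calE_\Delta(R,Q)$ be the supremum of those $E$ for which, with probability tending to one, some $M$ words of the pool form a code with $P_e\le e^{-nE}$.

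Our first observation relates the two quantities. The probability that the pool contains such a code is at most
\begin{equation}
\label{first}
\binom NM\Pr\{P_e(\calC_n)\le e^{-nE}\}\le e^{nM\Delta+O(M)}\Pr\{P_e(\calC_n)\le e^{-nE}\},
\end{equation}
which tends to zero if $L(R,E)>\Delta$.

The second observation is Gallager's argument. Suppose that two independent words from some distribution satisfy $\bE e^{-d_B(\bX,\bX')/\rho}\lexe e^{-nG/\rho}$, where $\rho\ge1$. For a code of $2M$ such words, the union--Bhattacharyya bound gives
\begin{equation}
\label{gallager}
\bE P_{e|m}^{1/\rho}\le2M\,\bE e^{-d_B(\bX,\bX')/\rho}\lexe e^{-n(G-\rho R)/\rho}.
\end{equation}
If $E<G-\rho R$, the expected fraction of messages with $P_{e|m}>e^{-nE}$ therefore tends to zero. Deleting words cannot hurt the others, so with probability tending to one some $M$ of the words form a code with $P_e\le e^{-nE}$. For the distribution $\mu$ we may take $G=G_\rho(Q)$. By (\ref{dual}), and by (\ref{first}) with $\Delta=0$,
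\begin{equation}
\label{direct}
\calE_\Delta(R,Q)\ge\Eckm(R,Q),\qquad \Pr\{P_e(\calC_n)\le e^{-nE}\}\ge e^{-O(M)}\ \mbox{ for }E<\Eckm(R,Q).
\end{equation}

The third observation explains what a converse needs. We must show that every subset of $\calT_n$ of measure $e^{-n\Delta}$ contains many confusable pairs. Theorems of the Frankl--R\"odl type guarantee the random proportion of such pairs up to a factor $e^{-n\epsilon}$, where $\epsilon\to0$ as $\Delta\to0$. A loss of this kind allows $\calE_\Delta$ to grow continuously with $\Delta$. To obtain a barrier, we need $\epsilon=0$ at a positive value of $\Delta$.

Two constants describe the range in which we achieve this. For a symmetric, positive definite $P\in\calP(Q)$ with positive entries, let $\gamma$ be its least eigenvalue, let $T(x,x')=P(x,x')/Q(x)$, and define
\begin{equation}
\Lambda(P)=\sup_{\ell=1,2,\ldots}\frac{h(\gamma^2/5)-\ln\tr T^{2\ell}}{2\ell}.
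\end{equation}
Since $T$ is a positive stochastic matrix, $\tr T^{2\ell}\to1$, and so $\Lambda(P)>0$. As a supremum of continuous functions, $\Lambda$ is lower semicontinuous. For $R_1<R<R_c$, define
\begin{equation}
J(R)=\min\{I(X;X'|Y):~(X,Y)\sim P^*,~(X',Y)\sim P^*,~I(X;X')\ge R\}.
\end{equation}
The constraint set is compact and contains the choice $X'=X$. If $I(X;X'|Y)=0$, then $(X,X')\sim P_1$ by (\ref{pstar}), and so $I(X;X')=R_1<R$. Hence $J(R)>0$.

\begin{theorem}
Assume (\ref{standing}), and let $Q$ be strictly positive.

(a) Suppose that either
\begin{itemize}
\item[(i)] $0<R\le R_1$ and $K_{\rho(R)}$ is positive definite, in which case let $\Delta_0=\Lambda(P_{\rho(R)})$; or
\item[(ii)] $R_1<R<R_c$, in which case let $\Delta_0=\min\{J(R),R_c-R\}$.
\end{itemize}
Then $\Delta_0>0$, and
$$L(R,E)=0\ \mbox{ for all }E<\Eckm(R,Q),\qquad L(R,E)\ge\Delta_0\ \mbox{ for all }E>\Eckm(R,Q).$$
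Consequently, $\calE_\Delta(R,Q)=\Eckm(R,Q)$ for all $0\le\Delta<\Delta_0$.

(b) Suppose that $0<R\le R_1$ and $K_{\rho(R)}$ has a negative eigenvalue. Then there is $c>0$ such that $\calE_\Delta(R,Q)\ge\Eckm(R,Q)+c\Delta$ for all sufficiently small $\Delta$, and $L(R,E)\to0$ as $E\downarrow\Eckm(R,Q)$.
\end{theorem}

The rates in $(0,R_c)$ that are not covered satisfy $\det K_{\rho(R)}=0$ and $R\le R_1$. They are finite in number, because this determinant is an entire function of $1/\rho$ that tends to 1 as $1/\rho\to+\infty$. No rate is exceptional for Jelinek's non--negative definite channels \cite{Jelinek68}, that is, when $K_\rho$ is positive semidefinite for all $\rho\ge1$. In that case, Schoenberg's theorem makes $d_B$ a squared Euclidean distance between distinct points, and the Gaussian kernel $K_\rho$ is then strictly positive definite. This class includes the binary input and the equidistant channels. Case (b) also occurs. For three inputs and a binary output with $W(1|x)=0.01,\,0.5,\,0.99$, the quadratic form of $K_\rho$ is negative at $(1,-2,1)$ for all large $\rho$.

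Part (a) also applies to ensembles with arbitrary dependence among letters and codewords. Let $\nu$ be a distribution on $\calT_n^M$ whose entropy is within $nM\Delta$ of the maximum, where $\Delta<\Delta_0$. By data processing, every event $\mathcal A$ satisfies $\nu(\mathcal A)\ln[1/\mu^M(\mathcal A)]\le nM\Delta+\ln2$. Thus $\nu\{P_e\le e^{-nE}\}\le\Delta/\Delta_0+o(1)$ for $E>\Eckm(R,Q)$, and the average error probability under $\nu$ has exponent at most $\Eckm(R,Q)$.

\vspace{0.2cm}
\noindent
{\it Example 1 -- binary input channels.} For $\calX=\{0,1\}$ and $R\le R_1$, Section 4.6 shows that $\Delta_0$ may be replaced by
\begin{equation}
\label{binary}
\tfrac12[h(\tau)-I(P)],\qquad\mbox{where }\ \sqrt{\tau(1-\tau)}=\sqrt{P(0,0)P(1,1)}-P(0,1),\quad\tau<\tfrac12,
\end{equation}
evaluated at $P=P_{\rho(R)}$. For uniform $Q$ and $R=\ln2-h(\delta)$, this gives $\tau=\frac12-\sqrt{\delta(1-\delta)}$. A pool therefore gives no gain as long as its rate is below the average of the Gilbert--Varshamov rate and the first linear programming bound \cite{MRRW77} at distance $\delta$. The same average appears in Samorodnitsky's lower bound on Delsarte's linear program \cite{Sam01}. For the binary symmetric channel with crossover probability $0.01$, at $\delta=0.3$ (about $0.119$ bits per channel use), the best $M$ out of $M^{1.55}$ random words have the same exponent as the best $M$ out of $2M$.

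\section{Derivation of the Barrier}

In view of (\ref{first}) and (\ref{direct}), part (a) reduces to showing that $L(R,E)\ge\Delta$ whenever $E>\Eckm(R,Q)$ and $0<\Delta<\Delta_0$.

\subsection{Counting sparse lists}

Put $B=M/n^3$. Let $(\Omega,\mu)$ be a probability space and let $F:\Omega^2\to[0,B]$ be symmetric and measurable. Write $F[U]=\int_U\int_UF\,d\mu\,d\mu$. Call a list $\bx_1,\ldots,\bx_k$ {\it sparse} if $\sum_{j\ne i}F(\bx_i,\bx_j)\le B$ for every $i$.

\begin{lemma}
Fix $R,\Delta>0$ and let $n$ be sufficiently large. Suppose that
\begin{equation}
\label{dense}
F[U]\ge\tfrac12\mu(U)^2\quad\mbox{whenever }\mu(U)>e^{-n\Delta}.
\end{equation}
Then, for every $k\le M$, a list of $k$ independent points drawn from $\mu$ is sparse with probability at most $e^{M-nk\Delta}$.
\end{lemma}

\noindent
{\it Proof.} Given a sparse list, start with $U=\Omega$ and no selected indices. The {\it load} of a point $\bx\in\Omega$ is the sum of $F(\bx,\bx_j)$ over the selected indices $j$. As long as $\mu(U)>e^{-n\Delta}$, form the set
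$$H=\Big\{\bx\in U:~\int_UF(\bx,\bx')\,d\mu(\bx')\ge\mu(U)/4\Big\}$$
and perform one of two steps. If some unselected index $i$ has $\bx_i\in H$, select the smallest such index, and then delete from $U$ all points whose load exceeds $B$. Otherwise, delete $H$ from $U$.

By (\ref{dense}), $\frac12\mu(U)^2\le B\mu(H)\mu(U)+\frac14\mu(U)^2$, so $\mu(H)\ge\mu(U)/(4B)$. The procedure therefore terminates, with $\mu(U)\le e^{-n\Delta}$. Since the list is sparse, every $\bx_i$ with $i$ unselected lies in the final $U$.

Next we bound the number of selections made while $z/2<\mu(U)\le z$. Let $U_0$ be the first set $U$ in this range, and freeze the load of each point when it is deleted. The resulting loads never exceed $2B$, so their integral over $U_0$ is at most $2Bz$. Each selection increases this integral by at least $z/8$, so there are at most $16B$ such selections. Summing over $z=1,\frac12,\frac14,\ldots$, the total number of selections is at most
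$$t=\lceil16B\rceil\cdot\lceil n\Delta/\ln2\rceil=O(M/n^2).$$

The final $U$ is determined by the ordered list of selected points alone. To replay the procedure, select the next point of that list if it lies in $H$, and otherwise delete $H$. Given the indices and the values of $r\le t$ selected points, the other $k-r$ points fall in the resulting set with probability at most $e^{-n\Delta(k-r)}$. A union bound over the ordered lists of indices gives $(M+1)^te^{nt\Delta}e^{-nk\Delta}=e^{O(M/n)-nk\Delta}$. $\Box$

\subsection{The least eigenvalue of a joint type}

Let $\hat P_n$ be a symmetric joint type with marginals $Q_n$. Call $\bx,\bx'\in\calT_n$ {\it neighbors} if their joint type is $\hat P_n$. Let $A_n$ be the symmetric stochastic matrix that moves a word to a uniformly chosen neighbor. Let $p_n$ be the $\mu$--measure of the set of neighbors of a word.

\begin{theorem}
Let $P\in\calP(Q)$ be symmetric and positive definite, with positive entries, and let $\hat P_n\to P$. Then all eigenvalues of $A_n$ are at least $-\theta_n$, where $0\le\theta_n\lexe e^{-n\Lambda(P)}$. Moreover, for every nonempty $U\subseteq\calT_n$, two independent uniform members of $U$ are neighbors with probability at least $p_n[1-\theta_n/\mu(U)]$.
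\end{theorem}

\noindent
{\it Proof.} Let $\gamma_n\to\gamma$ be the least eigenvalue of $\hat P_n$, so that $0<\gamma_n\le1/2$ for large $n$. Put $k=\lfloor n\gamma_n^2/5\rfloor$, and let $(\bX,\bX')$ be a uniformly chosen pair of neighbors.

{\it Step 1: the joint distribution of $(X_1,\ldots,X_k)$ and $(X_1',\ldots,X_k')$ is a positive semidefinite matrix.} Fix one pair of neighbors $(\bx,\bx')$. With $\{e_x\}$ the standard basis of $\mathbb R^{\calX}$, let
$$C_i=\hat P_n^{-1/2}e_{x_i}e_{x_i'}^{T}\hat P_n^{-1/2},\qquad i=1,\ldots,n.$$
Then $\frac1n\sum_iC_i$ is the identity, and $\|C_i\|\le1/\gamma_n$ in operator norm. Let $C_i^{(j)}$ denote $C_i$ acting on the $j$--th factor of $(\mathbb R^{\calX})^{\otimes k}$. For $S\subseteq\{1,\ldots,k\}$, define
$$\Xi_S=n^{-|S|}\sum_{\pi}\prod_{j\in S}C_{\pi(j)}^{(j)},\qquad\Gamma_S=n^{-|S|}\sum_{i=1}^n\prod_{j\in S}C_i^{(j)},$$
where $\pi$ ranges over the injections $S\to\{1,\ldots,n\}$, and $\Xi_\emptyset$ is the identity. Since $\hat P_n$ is symmetric, transposition only permutes the list $C_1,\ldots,C_n$. Hence all $\Xi_S$ and $\Gamma_S$ are symmetric. The pair $(\bX,\bX')$ is a uniformly random permutation of the coordinates of $(\bx,\bx')$. The matrix in question is therefore a positive multiple of $(\hat P_n^{1/2})^{\otimes k}\,\Xi_{\{1,\ldots,k\}}\,(\hat P_n^{1/2})^{\otimes k}$.

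Fix $v\in S$ and write $S'=S\setminus\{v\}$. We claim that
\begin{equation}
\label{recursion}
\Xi_S=\sum_{D\subseteq S'}(-1)^{|D|}|D|!\;\Gamma_{D\cup\{v\}}\,\Xi_{S'\setminus D}.
\end{equation}
To see this, let $\Theta_D$ be the sum of $n^{-|S|}\prod_{j\in S}C^{(j)}_{\pi(j)}$ over the maps $\pi$ that are constant on $D\cup\{v\}$ and injective on $S\setminus D$. Then $\Theta_\emptyset=\Xi_S$. In each term of $\Gamma_{D\cup\{v\}}\Xi_{S'\setminus D}$, at most one $j\in S'\setminus D$ receives the same index as $v$. Thus
$$\Gamma_{D\cup\{v\}}\,\Xi_{S'\setminus D}=\Theta_D+\sum_{j\in S'\setminus D}\Theta_{D\cup\{j\}}.$$
On the right side of (\ref{recursion}), a term $\Theta_D$ with $|D|=r\ge1$ therefore has coefficient $(-1)^rr!+r(-1)^{r-1}(r-1)!=0$. This proves (\ref{recursion}).

We now show by induction on $|S|$ that $\Xi_S\succeq\frac12\Xi_{S\setminus\{v\}}$ for all $v\in S$, where $\succeq$ is the positive semidefinite order. The induction hypothesis gives $0\preceq\Xi_{S'\setminus D}\preceq2^{|D|}\Xi_{S'}$. The symmetric matrices $\Gamma_{D\cup\{v\}}$ and $\Xi_{S'\setminus D}$ act on disjoint tensor factors, and $\|\Gamma_{D\cup\{v\}}\|\le n^{-r}\gamma_n^{-r-1}$ when $|D|=r$. Hence
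$$\pm\Gamma_{D\cup\{v\}}\,\Xi_{S'\setminus D}\succeq-n^{-r}\gamma_n^{-r-1}\,\Xi_{S'\setminus D}\succeq-\frac1{\gamma_n}\Big(\frac2{n\gamma_n}\Big)^r\Xi_{S'}.$$
The term $D=\emptyset$ of (\ref{recursion}) is $\Xi_{S'}$, and there are at most $k^r/r!$ sets $D$ of size $r$. Since $2k/(n\gamma_n)\le2\gamma_n/5\le1/5$,
$$\Xi_S\succeq\Big[1-\frac1{\gamma_n}\sum_{r\ge1}\Big(\frac{2k}{n\gamma_n}\Big)^r\Big]\Xi_{S'}\succeq\Big[1-\frac25\cdot\frac54\Big]\Xi_{S'}=\frac12\,\Xi_{S'}.$$
This completes the induction. It follows that $\bE[f(\bX)f(\bX')]\ge0$ for every real $f$ that depends only on the first $k$ coordinates.

{\it Step 2: negative eigenvalues have exponential multiplicity.} Let $\mathcal V$ be an eigenspace of $A_n$ with eigenvalue $-\theta<0$. It is invariant under permutations of the coordinates, so it contains an irreducible representation of the symmetric group, indexed by a partition $\lambda$ of $n$. Put $a=|\calX|$. We use three standard facts \cite{Sagan01}:
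\begin{itemize}
\item By Young's rule, $\lambda$ has at most $a$ parts.
\item By the branching rule, if $\lambda_1\ge n-k$, the representation has a nonzero vector fixed by all permutations of the last $n-k$ coordinates.
\item By the hook length formula, its dimension is at least $(n+a)^{-a^2}n!/\prod_i\lambda_i!$.
\end{itemize}
A function on $\calT_n$ that is fixed by all permutations of the last $n-k$ coordinates depends only on the first $k$. By Step 1, $\mathcal V$ contains no such function other than zero. Hence $\lambda_1\le n-k-1\le n(1-\gamma_n^2/5)$. The distribution $\lambda/n$ is then majorized by $(1-\gamma_n^2/5,\gamma_n^2/5)$, so its entropy is at least $h(\gamma_n^2/5)$. Thus $\dim\mathcal V\gexe e^{nh(\gamma^2/5)}$.

{\it Step 3: the trace.} Let $T_n(x,x')=\hat P_n(x,x')/Q_n(x)$. The lower bound on the size of a conditional type class gives the entrywise inequality $A_n(\bx,\bx')\le(n+1)^{a^2}\prod_iT_n(x_i,x_i')$. For every fixed $\ell$, therefore,
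$$\theta^{2\ell}\dim\mathcal V\le\tr A_n^{2\ell}\le(n+1)^{2\ell a^2}(\tr T_n^{2\ell})^n.$$
With Step 2, this proves the first assertion.

For the second, split $1_U$ in $L^2(\mu)$ into the constant $\mu(U)$ and a part orthogonal to the constants, whose squared norm is at most $\mu(U)$. This gives Hoffman's inequality
\begin{equation}
\label{hoffman}
\langle1_U,A_n1_U\rangle\ge\mu(U)^2-\theta_n\mu(U).
\end{equation}
The probability in the theorem equals $p_n\langle1_U,A_n1_U\rangle/\mu(U)^2$. $\Box$

\subsection{The curved part}

Assume (i). Choose $\rho$ slightly larger than $\rho(R)$, so that $P=P_\rho$ is positive definite and
$$I(P)<R,\qquad d(P)<E,\qquad\Lambda(P)>\Delta.$$
To obtain symmetric joint types $\hat P_n\to P$ with marginals $Q_n$, round the off--diagonal entries of $nP$ down and let the marginals determine the diagonal. Let $F(\bx,\bx')=1/p_n$ for neighbors and $F=0$ otherwise. Since $p_n\doteq e^{-nI(P)}$, we have $F\le B$ for large $n$. Also $F[U]=\langle1_U,A_n1_U\rangle$, so (\ref{dense}) follows from (\ref{hoffman}).

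We check that a codeword with a neighbor in the code has a large error probability. Let
$$V(y|x,x')=\sqrt{W(y|x)W(y|x')}\,e^{d_B(x,x')}.$$
Since $\hat P_n$ is symmetric, there are conditional types $V_n\to V$, vanishing wherever $V$ does, with $V_n(\cdot|x,x')=V_n(\cdot|x',x)$. If $\by$ has conditional type $V_n$ given the neighbors $(\bx,\bx')$, then $(\bx,\by)$ and $(\bx',\by)$ have the same joint type, and the two likelihoods are equal. When $\bx$ is sent, the probability of this event has exponent
$$\sum_{x,x',y}P(x,x')V(y|x,x')\Big[d_B(x,x')+\frac12\ln\frac{W(y|x')}{W(y|x)}\Big]=d(P),$$
where the logarithmic term cancels by symmetry. As $d(P)<E$, such a codeword has $P_{e|m}>ne^{-nE}$ for large $n$.

If $P_e(\calC_n)\le e^{-nE}$, then at least $M-M/n$ messages have $P_{e|m}\le ne^{-nE}$. No two of their codewords are neighbors, so they form a sparse list. By Lemma 1 and a union bound over this set of messages,
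\begin{equation}
\label{curved}
\Pr\{P_e(\calC_n)\le e^{-nE}\}\le2^Me^{M-n\Delta(M-M/n)}=e^{-nM\Delta+O(M)}.
\end{equation}
Thus $L(R,E)\ge\Delta$, as required.

\subsection{The straight--line part}

Assume (ii). Here a good codeword may have exponentially many close competitors, so we use a different kernel. Choose joint types $P_n^*\to P^*$ with input marginal $Q_n$, vanishing wherever $P^*$ does. Let $\calS(\bx)$ be the set of $\by$ such that $(\bx,\by)$ has joint type $P_n^*$, and let $\calS(\by)=\{\bx\in\calT_n:\by\in\calS(\bx)\}$. All nonempty sets $\calS(\by)$ have the same measure $\zeta\doteq e^{-nR_c}$, and $W(\calS(\bx)|\bx)\doteq e^{-nE_c}$. Define
$$F_0(\bx,\bx')=\frac{|\calS(\bx)\cap\calS(\bx')|}{\zeta\,|\calS(\bx)|},\qquad F=F_0\cdot1\{F_0\le B\}.$$
Given $\bx$, choose $\bY$ uniformly in $\calS(\bx)$ and then $\bX'$ uniformly in $\calS(\bY)$. The density of $\bX'$ with respect to $\mu$ is $F_0(\bx,\cdot)$. Since $|\calS(\bx)|$ is constant, $F_0$ is a Gram matrix whose rows have mean 1. Hence $F_0[U]\ge\mu(U)^2$.

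We now bound the effect of the truncation. The density $F_0(\bx,\cdot)$ is constant on each conditional type class given $\bx$, so it is at most the reciprocal of the measure of that class. Thus $F_0(\bx,\bx')>B$ forces the empirical mutual information of $(\bx,\bx')$ to be at least $R-o(1)$. Each possible joint type of $(\bx,\bX',\bY)$ has both input--output marginals equal to $P_n^*$, and it occurs with probability $\doteq e^{-nI(X;X'|Y)}$. By compactness, $\Pr\{F_0(\bx,\bX')>B\}\lexe e^{-nJ(R)}$. Consequently,
$$F[U]\ge\mu(U)^2-\mu(U)e^{-n[J(R)-o(1)]},$$
and (\ref{dense}) holds because $\Delta<J(R)$.

Let $P_e(\calC_n)\le e^{-nE}$. We split the messages into three sets. The set $\calM_0$ consists of those with $P_{e|m}>ne^{-nE}$, so $|\calM_0|\le M/n$. Next, as long as some $\calS(\by)$ contains the codewords of at least $n$ remaining messages, move these messages into $\calM_1$ and record $\by$. At most $M/n$ words $\by$ are recorded. The rest of the messages form $\calM_2$.

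Let $m\in\calM_2$. Every $\by\in\calS(\bx_m)$ belongs to $\calS(\bx_{m'})$ for fewer than $n$ messages $m'\in\calM_2$. If it does so for some $m'\ne m$, it causes a tie and hence an error. All members of $\calS(\bx_m)$ are equally likely given $\bx_m$. Therefore
$$\sum_{m'\in\calM_2\setminus\{m\}}F_0(\bx_m,\bx_{m'})\le\frac n\zeta\cdot\frac{P_{e|m}}{W(\calS(\bx_m)|\bx_m)}\lexe e^{n(R_c+E_c-E)}.$$
By (\ref{line}), $R_c+E_c-E<R$. So the codewords of $\calM_2$ form a sparse list for large $n$.

There are at most $3^M$ partitions of the messages, and at most $(|\calY|+1)^M$ possible lists of recorded words. Fix both. The codewords of $\calM_1$ must lie in a fixed set of measure at most $M\zeta$, and $M\zeta\le e^{-n\Delta}$ because $\Delta<R_c-R$. Independently of this, the codewords of $\calM_2$ must be sparse. By Lemma 1,
$$\Pr\{P_e(\calC_n)\le e^{-nE}\}\le3^M(|\calY|+1)^Me^{M-n\Delta(M-M/n)}=e^{-nM\Delta+O(M)}.$$
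This completes the proof of part (a).

\subsection{A negative eigenvalue}

Part (b) follows from time--sharing between two compositions, a classical device (cf.\ \cite{Blahut77}). Let $\rho=\rho(R)$. For a positive distribution $Q'$ and a positive vector $v$, the divergence of any $P\in\calP(Q')$ from $v(x)K_\rho(x,x')v(x')/(v^TK_\rho v)$ is non--negative. This gives
\begin{equation}
\label{weak}
G_\rho(Q')\ge2\rho\sum_xQ'(x)\ln\frac{v(x)}{Q'(x)}-\rho\ln(v^TK_\rho v).
\end{equation}
The stochastic matrix $P_\rho(x,x')/Q(x)$ is self--adjoint in $L^2(Q)$. By (\ref{scaling}) it has an eigenvalue $-\eta<0$, with an eigenvector $\phi$ of mean 0 and variance 1 under $Q$. For small $t>0$, put $Q_\pm=(1\pm t\phi)Q$ and $v_\pm=(1\pm t\phi)u_\rho$. Then $v_\pm/Q_\pm=u_\rho/Q$ and $v_\pm^TK_\rho v_\pm=1-\eta t^2$. By (\ref{weak}) and (\ref{scaling}),
\begin{equation}
\label{gain}
\tfrac12[G_\rho(Q_+)+G_\rho(Q_-)]\ge G_\rho(Q)+\rho\eta t^2.
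\end{equation}

Let $\calT_n'\subset\calT_n$ consist of the words whose first $\lfloor n/2\rfloor$ letters have a prescribed type tending to $Q_+$. The type of the other letters then tends to $Q_-$. The exponent of $\mu(\calT_n')$ is $\frac12[D(Q_+\|Q)+D(Q_-\|Q)]\le\ln(1+t^2)<t^2$. With probability tending to one, a pool of depth $\Delta=t^2$ thus contains $2M$ words of $\calT_n'$, and the first $2M$ of them are independent and uniform on $\calT_n'$. For these words, (\ref{gallager}) holds with $G$ equal to the left side of (\ref{gain}). Hence $\calE_\Delta(R,Q)\ge\Eckm(R,Q)+\rho\eta\Delta$. By (\ref{first}), $L(R,E)\le\Delta$ for all $E$ below this value. Theorem 1 is proved.

\subsection{The constant for binary inputs}

To justify Example 1, we show that for binary inputs Theorem 2 holds with (\ref{binary}) in place of $\Lambda(P)$. Since (\ref{binary}) is continuous in $P$, Section 4.3 then applies unchanged.

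Let $w\le n/2$ be the number of occurrences of the less frequent letter, with $w/n\to q$. The matrix $A_n$ belongs to the Johnson scheme. Its eigenvalues are $\Phi_k(n\hat P_n(0,1))$, $0\le k\le w$, with multiplicities $\binom nk-\binom n{k-1}$. Here $\Phi_k$ is a Hahn polynomial of degree $k$, with $\Phi_k(0)=1$ and
$$-z\Phi_j(z)=a_j\Phi_{j+1}(z)-(a_j+c_j)\Phi_j(z)+c_j\Phi_{j-1}(z),$$
$$a_j=\frac{(n+1-j)(n-w-j)(w-j)}{(n+1-2j)(n-2j)},\qquad c_j=\frac{j(n-w+1-j)(w+1-j)}{(n+2-2j)(n+1-2j)}$$
(see \cite{MRRW77} and \cite[Section 9.5]{KLS10}). The zeros of $\Phi_k$ are the eigenvalues of the symmetric $k\times k$ tridiagonal matrix with diagonal entries $a_j+c_j$ and off--diagonal entries $\sqrt{a_jc_{j+1}}$, starting at $j=0$.

Fix $0<\tau'<\tau$, and note that $\tau<q$. Uniformly for $t=j/n\le\tau'$,
$$\frac{a_j+c_j-\sqrt{a_{j-1}c_j}-\sqrt{a_jc_{j+1}}}{n}=\frac{q(1-q)-t(1-t)}{1+2\sqrt{t(1-t)}}+o(1).$$
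The fraction on the right decreases in $t$ on $[0,q]$ and equals $P(0,1)$ at $t=\tau$. By Gershgorin's theorem, for $k\le\tau'n$ and large $n$, all zeros of $\Phi_k$ exceed $n\hat P_n(0,1)$, so the $k$--th eigenvalue is positive. Every negative eigenvalue $-\theta$ thus has multiplicity $\gexe e^{nh(\tau')}$. As $\tr A_n^2=1/p_n$, we get $\theta^2\lexe e^{-n[h(\tau')-I(P)]}$. Now let $\tau'\uparrow\tau$.

\section{Beyond Finite Alphabets: The Gaussian Channel}

Lemma 1 does not require a finite space, so the argument extends whenever the least eigenvalue can be controlled. Consider $Y=X+Z$, where $Z$ is Gaussian with zero mean and variance $\sigma^2$. As in \cite[Example 2]{Merhav13}, let $\mu$ be uniform on the sphere of radius $\sqrt{nS}$. The curved part of the expurgated exponent is
$$D(R)=\frac S{4\sigma^2}\Big(1-\sqrt{1-e^{-2R}}\Big),\qquad0<R\le R_1=\frac12\ln\Big(\frac12+\frac12\sqrt{1+\frac{S^2}{4\sigma^4}}\Big).$$
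Define $L(R,E)$ and $\calE_\Delta(R)$ as before, with this $\mu$, and let $\varphi(\tau)=(1+\tau)\ln(1+\tau)-\tau\ln\tau$.

\begin{theorem}
For the Gaussian channel with spherical codewords and $0<R\le R_1$, let
$$\Delta_0=\frac12\Big[\varphi\Big(\frac{e^R-1}2\Big)-R\Big].$$
Then $\Delta_0>0$, $L(R,E)=0$ for $E<D(R)$, and $L(R,E)\ge\Delta_0$ for $E>D(R)$. Consequently, $\calE_\Delta(R)=D(R)$ for $0\le\Delta<\Delta_0$.
\end{theorem}

\noindent
{\it Proof.} The function $\varphi(\tau)-\ln(1+2\tau)$ vanishes at zero and has derivative $\ln(1+1/\tau)-2/(1+2\tau)>0$. Hence $\Delta_0>0$.

The correlation $r=\langle\bX,\bX'\rangle/(nS)$ of two independent words has density proportional to $(1-r^2)^{(n-3)/2}$, and $d_B=nS(1-r)/(4\sigma^2)$. So (\ref{gallager}) holds with
$$G=\min_r\Big[\frac{S(1-r)}{4\sigma^2}-\frac\rho2\ln(1-r^2)\Big].$$
For $R\le R_1$, some $\rho\ge1$ puts the minimum at $r=\sqrt{1-e^{-2R}}$, and then $G-\rho R=D(R)$. This gives the direct part, as in (\ref{direct}).

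For the converse, let $E>D(R)$ and $0<\Delta<\Delta_0$. Choose $R'<R$ and $\tau<(e^{R'}-1)/2$ such that $D(R')<E$ and $\varphi(\tau)-R'>2\Delta$. Call two words neighbors if their correlation is at least $s=\sqrt{1-e^{-2R'}}$. The set of neighbors of a word has measure $p_n\doteq e^{-nR'}$, and the pairwise error probability of neighbors is $\gexe e^{-nD(R')}$. Let $F=1/p_n$ for neighbors and $F=0$ otherwise, so that $F\le B$ for large $n$.

By the Funk--Hecke formula, the integral operator with kernel $F$ acts on spherical harmonics of degree $k$ as multiplication by $\xi_k=\bE[\Psi_k(r)\,|\,r\ge s]$. Here $\Psi_k$ is the Gegenbauer polynomial of the sphere, normalized by $\Psi_k(1)=1$. By its three--term recurrence \cite[Section 9.8.1]{KLS10}, the zeros of $\Psi_k$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off--diagonal entries
$$\sqrt{\frac{j(j+n-3)}{(2j+n-2)(2j+n-4)}},\qquad1\le j<k.$$
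For $k\le\tau n$, Gershgorin's theorem bounds these zeros by $\sqrt{1-(1+2\tau)^{-2}}+o(1)<s$, so $\xi_k>0$. For $k>\tau n$, the multiplicity of $\xi_k$ is at least $\binom{n+k-2}k\gexe e^{n\varphi(\tau)}$. The squared Hilbert--Schmidt norm of the operator is $1/p_n$, so $\xi_k^2\lexe e^{-n[\varphi(\tau)-R']}$ uniformly in such $k$.

Thus (\ref{hoffman}) holds for this operator with $\theta_n\le\frac12e^{-n\Delta}$, which gives (\ref{dense}). The derivation of (\ref{curved}) now applies without change, and the last assertion follows from (\ref{first}). $\Box$

\vspace{0.2cm}
The eigenvalue estimates here and in Section 4.6 are classical in nature, and the constants are familiar from other problems. The number $\varphi((e^R-1)/2)$ is the Kabatiansky--Levenshtein bound \cite{KL78} at the angle whose sine is $e^{-R}$. As $R$ grows (with $S/\sigma^2$), $\Delta_0$ increases to $\frac12\ln(e/2)$, the exponent of the Kirkwood instability of high--dimensional hard spheres found by Frisch and Percus \cite{FP99}.

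\section{A Statistical--Mechanical Interpretation}

Return to a finite channel, under the hypotheses of Theorem 1(a), and write $\Eckm$ for $\Eckm(R,Q)$. Regard a codebook as a configuration of $M$ particles with energy $M\ln P_e(\calC_n)$. At inverse temperature $\beta\ge0$, the normalized logarithm of the partition function is
$$\psi(\beta)=\limsup_{n\to\infty}\frac1{nM}\ln\bE\big[P_e(\calC_n)^{-\beta M}\big].$$
The derivation in \cite{Merhav13} uses small positive moments of the conditional error probability. Here the same exponent governs negative moments of exponentially large order.

\begin{corollary}
Under the hypotheses of Theorem 1(a), there is $\beta_c\in(0,\infty]$ such that $\psi(\beta)=\beta\Eckm$ for all finite $\beta\in[0,\beta_c]$. It is finite if and only if, for some $E>\Eckm$ and infinitely many $n$, there is a code of $M$ words in $\calT_n$ with $P_e\le e^{-nE}$. In that case, the derivative of $\psi$ jumps at $\beta_c$ by at least $\Delta_0/\beta_c$.
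\end{corollary}

\noindent
{\it Proof.} Let $w_0$ be the smallest positive transition probability. By (\ref{standing}), any two codewords share a possible output, on which at least one of them is in error. Thus $P_e\ge w_0^n/M$, and $-\frac1n\ln P_e$ lies in a fixed interval $[0,E_{\max}]$. Cutting this interval into finitely many short pieces gives $\psi(\beta)=\sup_{0\le E\le E_{\max}}[\beta E-L(R,E)]$, a convex function of $\beta$. By Theorem 1,
$$\psi(\beta)-\beta\Eckm=\max\Big\{0,\ \sup_{E>\Eckm}[\beta(E-\Eckm)-L(R,E)]\Big\}.$$
This vanishes for $\beta\le\beta_c$, where
$$\beta_c=\inf_{E>\Eckm}\frac{L(R,E)}{E-\Eckm}\ge\frac{\Delta_0}{E_{\max}}.$$
Each individual code has probability at least $|\calX|^{-nM}$. So $L(R,E)$ is finite exactly when codes with $P_e\le e^{-nE}$ exist for infinitely many $n$, which gives the criterion for $\beta_c<\infty$. For $\beta>\beta_c$, choose $E$ whose ratio $b=L(R,E)/(E-\Eckm)$ is below $\beta$. Then
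$$\beta(E-\Eckm)-L(R,E)=L(R,E)(\beta/b-1)\ge\Delta_0(\beta/b-1).$$
Letting $b\to\beta_c$ gives $\psi(\beta)\ge\beta\Eckm+\Delta_0(\beta-\beta_c)/\beta_c$. $\Box$

\vspace{0.2cm}
Known codes show that $\beta_c$ can be finite (cf.\ \cite{KTV92}). Take the symmetric channel with 49 letters and uniform $Q$, and let $d_0$ be the Bhattacharyya distance between distinct letters. By \cite{TVZ82}, there are $R'>R>0$ and a number $\delta$ above the Gilbert--Varshamov distance $\delta_{GV}(R)$, such that codes of rate at least $R'$ and relative distance at least $\delta$ exist for infinitely many $n$. Since $|\calT_n|\doteq49^n$, some translate of such a code has at least $M$ words in $\calT_n$. Any $M$ of these words attain the exponent $d_0\delta-R$. For large $d_0$ we have $R<R_1$, and this exponent exceeds $\Eckm=d_0\delta_{GV}(R)$.

The picture resembles the freezing of a fluid into a crystal. Under the hypotheses of Theorem 1(a), the slope of $\psi$ stays exactly at the expurgated exponent throughout a high temperature phase. Either this phase extends to zero temperature, and the expurgated bound is tight for codes in $\calT_n$, or it ends in a first order phase transition.

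\begin{thebibliography}{99}
\bibitem{AR05} N.~Alon and V.~R\"odl, ``Sharp bounds for some multicolor Ramsey numbers,'' {\it Combinatorica}, vol.~25, 2005.
\bibitem{BM05} A.~Barg and A.~McGregor, ``Distance distribution of binary codes and the error probability of decoding,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~51, 2005.
\bibitem{Blahut77} R.~E.~Blahut, ``Composition bounds for channel block codes,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~23, 1977.
\bibitem{BKLM21} M.~Braverman, S.~Khot, N.~Lifshitz and D.~Minzer, ``An invariance principle for the multi-slice, with applications,'' arXiv:2110.10725.
\bibitem{CGF23} G.~Cocco, A.~Guill\'en i F\`abregas and J.~Font-Segura, ``A refinement of expurgation,'' arXiv:2307.12162.
\bibitem{CK81} I.~Csisz\'ar and J.~K\"orner, {\it Information Theory: Coding Theorems for Discrete Memoryless Systems}, Academic Press, 1981.
\bibitem{CKM77} I.~Csisz\'ar, J.~K\"orner and K.~Marton, ``A new look at the error exponent of a discrete memoryless channel,'' {\it IEEE Int.\ Symp.\ Inform.\ Theory}, 1977.
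\bibitem{Dobrushin96} R.~L.~Dobrushin, ``Estimates of semi-invariants for the Ising model at low temperatures,'' {\it Amer.\ Math.\ Soc.\ Transl.\ Ser.~2}, vol.~177, 1996.
\bibitem{FR87} P.~Frankl and V.~R\"odl, ``Forbidden intersections,'' {\it Trans.\ Amer.\ Math.\ Soc.}, vol.~300, 1987.
\bibitem{FP99} H.~L.~Frisch and J.~K.~Percus, ``High dimensionality as an organizing device for classical fluids,'' {\it Phys.\ Rev.\ E}, vol.~60, 1999.
\bibitem{Gallager65} R.~G.~Gallager, ``A simple derivation of the coding theorem and some applications,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~11, 1965.
\bibitem{KL78} G.~A.~Kabatiansky and V.~I.~Levenshtein, ``Bounds for packings on a sphere and in space,'' {\it Probl.\ Inform.\ Transm.}, vol.~14, 1978.
\bibitem{KTV92} G.~L.~Katsman, M.~A.~Tsfasman and S.~G.~Vl\u{a}du\c{t}, ``Spectra of linear codes and error probability of decoding,'' {\it Lecture Notes in Math.}, vol.~1518, Springer, 1992.
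\bibitem{KL17} P.~Keevash and E.~Long, ``Forbidden vector-valued intersections,'' arXiv:1706.03740.
\bibitem{KW82} D.~J.~Kleitman and K.~J.~Winston, ``On the number of graphs without 4-cycles,'' {\it Discrete Math.}, vol.~41, 1982.
\bibitem{KLS10} R.~Koekoek, P.~A.~Lesky and R.~F.~Swarttouw, {\it Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}, Springer, 2010.
\bibitem{MRRW77} R.~J.~McEliece, E.~R.~Rodemich, H.~Rumsey and L.~R.~Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~23, 1977.
\bibitem{Merhav13} N.~Merhav, ``Another look at expurgated bounds and their statistical-mechanical interpretation,'' arXiv:1301.4117.
\bibitem{Sagan01} B.~E.~Sagan, {\it The Symmetric Group}, 2nd ed., Springer, 2001.
\bibitem{Sam01} A.~Samorodnitsky, ``On the optimum of Delsarte's linear program,'' {\it J.\ Combin.\ Theory Ser.~A}, vol.~96, 2001.
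\bibitem{SPMMG14} J.~Scarlett, L.~Peng, N.~Merhav, A.~Martinez and A.~Guill\'en i F\`abregas, ``Expurgated random-coding ensembles: exponents, refinements and connections,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~60, 2014; arXiv:1307.6679.
\bibitem{SGB67} C.~E.~Shannon, R.~G.~Gallager and E.~R.~Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels, I, II,'' {\it Inform.\ Control}, vol.~10, 1967.
\bibitem{TMWG20} R.~Tamir, N.~Merhav, N.~Weinberger and A.~Guill\'en i F\`abregas, ``Large deviations behavior of the logarithmic error probability of random codes,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~66, 2020; arXiv:1912.09657.
\bibitem{TCFG22} L.~V.~Truong, G.~Cocco, J.~Font-Segura and A.~Guill\'en i F\`abregas, ``Concentration properties of random codes,'' arXiv:2203.07853.
\bibitem{TVZ82} M.~A.~Tsfasman, S.~G.~Vl\u{a}du\c{t} and Th.~Zink, ``Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,'' {\it Math.\ Nachr.}, vol.~109, 1982.
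\end{thebibliography}

\end{document}
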